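# Generalized Factor Analysis and the Wold decomposition without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottegal and Picci identified the aggregate and idiosyncratic components of a stationary sequence with the two components of its Wold decomposition, assuming a finite-dimensional remote future. We remove both assumptions. Let β be the norm of the idiosyncratic correlation matrix of a sequence with bounded variances. For every integer $r>\beta+2\sqrt{\beta-1}$, the sequence splits into $r$ subsequences of equal density. Each of them retains all the factors, and on each the two decompositions coincide. At least β subsequences can be necessary, even for stationary sequences. For a single subsequence the optimal density threshold is exactly $1/\beta$. A characterization of non-stationary factor sequences by their remote futures follows. The proof also gives the asymptotically optimal number of parts in the Feichtinger conjecture.

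## I. Introduction

A Generalized Factor Analysis (GFA) model writes an infinite random sequence as an aggregate component, which survives averaging, plus an idiosyncratic one, which does not [2], [3]. The Wold decomposition writes it as a purely deterministic (PD) component, which can be computed from arbitrarily distant observations, plus a purely non-deterministic (PND) one [4].

Bottegal and Picci [1, Theorem V.2] connect the two. For a stationary sequence with bounded spectral density and finite-dimensional remote future, they show that the two decompositions agree. They also state that these conditions are necessary for a stationary sequence to have a GFA representation, and they ask which non-stationary sequences have one.

The necessity statement needs a correction. One common factor plus band-limited noise is a stationary GFA sequence, yet its remote future is infinite-dimensional (Theorem 3.2). Distant observations reveal the noise together with the factor. We show that this can be cured by distributing the observations among a few groups, whether or not the sequence is stationary.

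### A. Problem statement and scope of the paper

Random variables are real and centered, with inner product $\langle \xi,\eta\rangle=\mathbb E\,\xi\eta$. We write $P_X$ for the orthogonal projection onto $X$ and $|a|$ for the Euclidean norm. Let $y=\{y(k)\}_{k\in\mathbb Z_+}$, let $H(y)$ be its closed span, and let $y_S$ be its restriction to $S\subset\mathbb Z_+$. The *remote future* of $y_S$ is
$$H_\infty(y_S)=\bigcap_n\overline{\operatorname{span}}\{y(k):k\in S,\ k\ge n\}.$$
The PD component of $y_S$ is its projection onto this space, and the PND component is the residual.

We look for sets $S$ whose remote future is exactly the factor space of $y$. Such a set must be rich enough to recover every factor, and sparse enough to reveal nothing else. The goal is to partition $\mathbb Z_+$ into as few of them as possible.

### B. Earlier work

The closest tool is the Feichtinger conjecture, proved by Marcus, Spielman and Srivastava [6]. It says that unit vectors whose Gram matrix has finite norm β split into finitely many Riesz sequences. Bownik, Casazza, Marcus and Speegle [7] obtained $O(\beta)$ parts. The paving bound of Leake and Ravichandran [8] gives $r$ parts for $r>\beta+\sqrt{\beta(\beta-1)}$, about $2\beta$. This is the best general bound known to us. For single Riesz sequences of nearly critical density, see [13]. None of these results concerns the retention of factors.

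We use the stability of mixed determinants [9] and the barrier method of [6], applied to the polynomial studied in [8]. Two ingredients are added. A bound on individual roots by a diagonal entry replaces $2\beta$ by $\beta+O(\sqrt\beta)$. A variance inequality for random partitions shows that every part retains all the factors. The argument for a single subsequence uses the expected-inverse formula for determinantal sampling from [12].

### C. Structure of the paper

Section II reviews GFA representations, and Section III states the results. Section IV gives a criterion for a random set to have the required property. Section V constructs a random partition that meets it. The root estimate and the proof of optimality are in the appendix.

## II. A short review of GFA representations

An *averaging sequence* is a sequence of finitely supported vectors $a_n$ with $|a_n|\to0$. The *aggregation subspace* $\mathcal F(y)$ consists of all mean-square limits of $a_n^\top y$ along averaging sequences. It is closed. Deleting finitely many coordinates does not affect these limits, so
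$$\mathcal F(y_S)\subset\mathcal F(y),\qquad \mathcal F(y_S)\subset H_\infty(y_S).\tag{1}$$

A sequence is *idiosyncratic* if its covariance is a bounded operator on $\ell^2$ [1, Theorem III.1]. A *GFA representation with $q$ factors* is a decomposition $y=Fx+\tilde y$ with the following properties:

- $x$ has $q$ orthonormal components;
- $\tilde y$ is idiosyncratic and orthogonal to $x$;
- $\lambda_{\min}(F_n^\top F_n)\to\infty$, where $F_n$ consists of the first $n$ rows of $F$.

The following is a form of the standard theory in [1]–[3].

**Lemma 2.1.** *In a GFA representation the factors span $\mathcal F(y)$. If $X$ is finite-dimensional and $y-P_Xy$ is idiosyncratic, then $y$ has a GFA representation and $\mathcal F(y)\subset X$.*

*Proof.* Averaging annihilates $\tilde y$, so $\mathcal F(y)\subset\operatorname{span}x$. The columns of $F_n(F_n^\top F_n)^{-1}$ form averaging sequences that recover the components of $x$. This proves the first claim.

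For the second, let $X_0=\{\xi\in X:\sum_k\langle\xi,y(k)\rangle^2<\infty\}$. Let $x$ be an orthonormal basis of $X\ominus X_0$, with loadings $F$. Then $y-Fx=(y-P_Xy)+P_{X_0}y$ is idiosyncratic. For each unit vector $v$, $|F_nv|$ increases to infinity. By compactness of the sphere, $\lambda_{\min}(F_n^\top F_n)\to\infty$. □

For an arbitrary sequence $y$ we put
$$\hat y=P_{\mathcal F(y)}y,\qquad \tilde y=y-\hat y,\qquad u_k=\tilde y(k)/\|\tilde y(k)\|.$$
If $\tilde y(k)=0$, we take for $u_k$ a new unit vector orthogonal to all the others. Let
$$R=[\langle u_k,u_l\rangle],\qquad \beta=\|R\|\in[1,\infty].$$
If $\tilde y$ has bounded covariance $\tilde\Sigma$ and variances at least $v>0$, then $\beta\le\|\tilde\Sigma\|/v$.

## III. The Wold decomposition on subsequences

**Definition 3.1.** A set $S\subset\mathbb Z_+$ is a *Wold set* for $y$ if
$$H_\infty(y_S)=\mathcal F(y_S)=\mathcal F(y).$$

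On a Wold set, the PD component of $y_S$ is $\hat y_S$ and the PND component is $\tilde y_S$. This is the conclusion of the theorem of Bottegal and Picci. Our main result obtains it without stationarity, and allows $\mathcal F(y)$ to be infinite-dimensional.

**Theorem 3.1.** *Let $y$ have uniformly bounded variances and let $\beta<\infty$. For every integer*
$$r>\beta+\min\{2,\sqrt\beta\}\,\sqrt{\beta-1},\tag{2}$$
*$\mathbb Z_+$ is the disjoint union of $r$ Wold sets, each of asymptotic density $1/r$.*

The proof is in Section V. The next theorem shows that the leading term in (2) is optimal, and settles the corresponding question for one set. It is proved in Appendix B.

**Theorem 3.2.**

*(a) Under the assumptions of Theorem 3.1, for every $d<1/\beta$ there is a Wold set of lower density at least $d$.*

*(b) For every $\beta>1$ there is a stationary one-factor GFA sequence with $\|R\|=\beta$ and $\dim H(y)=\infty$, such that $H_\infty(y_S)=H(y)$ whenever $S$ has upper density greater than $1/\beta$. In particular, $\mathbb Z_+$ is not a union of fewer than β Wold sets for this sequence.*

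We can now answer the question of [1] in the terms of their theorem, under a non-degeneracy condition.

**Corollary 3.1.** *Let $y$ have uniformly bounded variances and no mean-square convergent subsequence. Then $y$ has a GFA representation if and only if there is a finite partition $S_1,\dots,S_r$ of $\mathbb Z_+$ such that each $y_{S_j}$ has a finite-dimensional remote future and a PND component with bounded covariance.*

*The number of factors is the minimum of $\dim\sum_jH_\infty(y_{S_j})$ over such partitions. It is attained by a partition into Wold sets.*

*Proof.* Given such a partition, put $X=\sum_jH_\infty(y_{S_j})$. On $S_j$, the sequence $y-P_Xy$ is a projection of the PND component. Hence $y-P_Xy$ is a finite union of idiosyncratic sequences, and is idiosyncratic. Lemma 2.1 gives a GFA representation with at most $\dim X$ factors.

Conversely, suppose $y$ has a GFA representation. Then $\hat y$ is a bounded sequence in a finite-dimensional space. If $\liminf\|\tilde y(k)\|=0$, then $y$ would have a convergent subsequence. So all but finitely many of the $\|\tilde y(k)\|$ exceed a positive constant, and $\beta<\infty$. Theorem 3.1 gives a partition whose remote futures all equal $\mathcal F(y)$ and whose PND components are the $\tilde y_{S_j}$. □

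In the following examples, $x,\xi,w_0,w_1,\dots$ are orthonormal.

**Example 3.1.** Let $y(k)=x+2^{-k}\xi$. This is a one-factor GFA sequence with $\beta=\infty$. Every infinite subsequence has both $x$ and ξ in its remote future, so there is no Wold set. Thus $\beta<\infty$ cannot be replaced by boundedness of $\tilde\Sigma$.

**Example 3.2.** Let $y(2j)=x+w_j$ and $y(2j+1)=x+w_j+2^{-j}\xi$. Here $\mathcal F(y)=\operatorname{span}x$ and $\beta<\infty$. A set containing both members of infinitely many pairs has ξ in its remote future. Assigning the indices to $r$ groups independently and uniformly therefore fails for every $r$. The partition must be adapted to $R$.

### A. The case of stationary sequences

Let $y$ be stationary with spectral measure $\mu=f\,dm+\mu_s$, where $m$ is normalized Lebesgue measure and $\mu_s$ is singular. In the complexified spectral representation,
$$\mathcal F(y)=L^2(\mu_s).$$
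This is essentially Yafaev's closability theorem [5], and we recall the argument. The polynomials of an averaging sequence tend to zero in $L^2(m)$, which gives one inclusion. For the other, let $K$ be compact and $m$-null. Fatou's theorem [15] gives a function $g$ in the disc algebra with $g=1$ on $K$ and $|g|<1$ elsewhere. Its powers tend to $1_K$ in $L^2(\mu)$ and to $0$ in $L^2(m)$, so $1_K\in\mathcal F(y)$.

Hence $\beta=\|f\|_\infty/\int f\,dm$ when $f\ne0$. Theorem 3.1 therefore applies to every stationary sequence with bounded density, with no condition on the remote future.

By the Szegő–Kolmogorov theorem, $H_\infty(y)$ equals $L^2(\mu_s)$ if $\log f\in L^1(m)$, and equals $H(y)$ otherwise. So $\mathbb Z_+$ itself is a Wold set exactly when $f=0$ or $\log f\in L^1(m)$. The assumption $\dim H_\infty(y)<\infty$ in [1] forces one of these two cases. In all other cases splitting is unavoidable.

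## IV. Random Wold sets

From now on $y$ satisfies the assumptions of Theorem 3.1. Random sets are defined on an auxiliary probability space, with probability $\mathsf P$ and expectation $\mathsf E$. We write $\Pi_A$ for the projection onto $\overline{\operatorname{span}}\{u_k:k\in A\}$.

**Lemma 4.1.** *Let $S\subset\mathbb Z_+$ be random. Suppose there are constants $p>0$ and $C<\infty$ such that:*

*(i) $p_k:=\mathsf P(k\in S)\ge p$ for all $k$;*

*(ii) $\operatorname{Var}\sum_{k\in S}h_k\le C|h|^2$ for every finitely supported $h$;*

*(iii) $\mathsf E\|\Pi_{S\cap W}z\|^2\le C\sum_{k\in W}\langle z,u_k\rangle^2$ for every $z$ and every finite $W$.*

*Then almost surely $S$ is a Wold set, and $\#(S\cap[0,n))=\sum_{k<n}p_k+o(n)$.*

*Proof.* Let $z=\lim a_n^\top y\in\mathcal F(y)$, and put $b_n(k)=a_n(k)1_S(k)/p_k$. Then $|b_n|\le|a_n|/p\to0$. Applying (ii) to each coordinate in an orthonormal basis of $H(y)$ gives
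$$\mathsf E\|b_n^\top y-a_n^\top y\|^2\le Cp^{-2}|a_n|^2\sup_k\|y(k)\|^2\to0 .$$
Along a subsequence, $b_n^\top y\to z$ almost surely, so $z\in\mathcal F(y_S)$. Taking $z$ in a countable dense set gives $\mathcal F(y_S)=\mathcal F(y)$ almost surely.

Since $\beta<\infty$, we have $\sum_k\langle z,u_k\rangle^2<\infty$ for every $z$. By (iii) and monotone convergence,
$$\mathsf E\|\Pi_{S\cap[n,\infty)}z\|^2\le C\sum_{k\ge n}\langle z,u_k\rangle^2\to0 .$$
Using a countable dense set again, $H_\infty(u_S)=\{0\}$ almost surely. The operator $I-P_{\mathcal F(y)}$ maps $H_\infty(y_S)$ into $H_\infty(u_S)$. Hence $H_\infty(y_S)\subset\mathcal F(y)$, and (1) shows that $S$ is a Wold set.

Finally, $\#(S\cap[0,n))$ has variance at most $Cn$. Chebyshev's inequality and the Borel–Cantelli lemma give the last assertion along the squares. Monotonicity gives it for all $n$. □

## V. Random partitions

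### A. Mixed determinants

For real symmetric $n\times n$ matrices $A_1,\dots,A_r$, define
$$D(A_1,\dots,A_r)=\sum_{S_1\sqcup\dots\sqcup S_r=\{1,\dots,n\}}\ \prod_{j=1}^r\det (A_j)_{S_j}.$$
Here $A_S$ is a principal submatrix, and an empty determinant equals one. Expanding the determinants gives
$$\partial_1^{r-1}\cdots\partial_n^{r-1}\prod_j\det(A_j+Z)=(r-1)!^{\,n}\,D(A_1+Z,\dots,A_r+Z),\tag{3}$$
where $Z=\operatorname{diag}(z_1,\dots,z_n)$ and $\partial_k=\partial/\partial z_k$.

A real polynomial is *stable* if it has no zeros with all variables in the open upper half-plane. The polynomial $\det(A+Z)$ is stable. Products, differentiation, identification of variables and substitution of real values preserve stability, unless the result is zero [6], [9].

By (3), $x\mapsto D(A_1+xI,\dots,A_r+xI)$ therefore has only real roots. Its leading coefficient is $r^n$. Thus the homogeneous polynomial $D$ is hyperbolic in the direction $(I,\dots,I)$. Let
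$$\Lambda=\{(A_j):D(A_1+xI,\dots,A_r+xI)>0\text{ for all }x\ge0\}.$$
By Gårding's theorem [10], Λ is an open convex cone, and $x\mapsto D(xE+Y)$ has only real roots for every $E\in\Lambda$ and every tuple $Y$. Tuples of positive definite matrices belong to Λ. Consequently Λ is preserved by adding positive semidefinite tuples.

**Proposition 5.1.** *Let $\beta\ge1$ and let $r$ satisfy (2). There is $\delta=\delta(\beta,r)>0$ such that*
$$(G-\delta I,\dots,G-\delta I)\in\Lambda$$
*for every $n$ and every $n\times n$ matrix $G$ with unit diagonal and $0\preceq G\preceq\beta I$.*

The proof is in Appendix A. In particular $D(G,\dots,G)>0$, so we may define a random partition by
$$\mathsf P(S_1,\dots,S_r)=\frac{\prod_j\det G_{S_j}}{D(G,\dots,G)}.\tag{4}$$

**Proposition 5.2.** *Under (4), each part $S=S_j$ satisfies $\mathsf P(k\in S)=1/r$. Moreover, for all $c,h\in\mathbb R^n$,*
$$\mathsf E\,c_S^\top G_S^{-1}c_S\le\frac{|c|^2}{\delta},\qquad \operatorname{Var}\sum_{k\in S}h_k\le\frac12\Big(\frac1r+\frac1\delta\Big)|h|^2.\tag{5}$$

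*Proof.* The law is symmetric in the parts. This gives the first claim and lets us take $S=S_1$. Put
$$\psi(Y)=\frac{D(G+Y,G,\dots,G)}{D(G,\dots,G)},$$
and let ℓ be the differential of ψ at $0$.

Let $|c|=1$. The tuple $(G-\delta cc^\top,G,\dots,G)$ lies in Λ by Proposition 5.1. Determinants are affine in rank-one directions, so
$$0<\psi(-\delta cc^\top)=1-\delta\,\ell(cc^\top).$$
By linearity,
$$\ell(Y)\le\delta^{-1}\operatorname{tr}Y\qquad\text{for }Y\succeq0.\tag{6}$$
On the other hand,
$$\ell(cc^\top)=\frac{\sum c_{S_1}^\top\operatorname{adj}(G_{S_1})\,c_{S_1}\prod_{j\ge2}\det G_{S_j}}{D(G,\dots,G)}\ \ge\ \mathsf E\,c_S^\top G_S^{-1}c_S,$$
since the terms with $G_{S_1}$ singular are nonnegative. This proves the first bound in (5).

For the second, let $H=\operatorname{diag}(h)$. Then
$$\mathsf E\exp\Big(s\sum_{k\in S}h_k\Big)=\psi\big(e^{sH/2}Ge^{sH/2}-G\big).\tag{7}$$
The argument of ψ is $sY_1+s^2Y_2/2+O(s^3)$, where
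$$Y_1=\tfrac12(HG+GH),\qquad Y_2=\tfrac14(H^2G+GH^2)+\tfrac12HGH.$$
Taking two logarithmic derivatives at $s=0$ gives
$$\operatorname{Var}\sum_{k\in S}h_k=\frac{d^2}{ds^2}\log\psi(sY_1)\Big|_{s=0}+\ell(Y_2).$$

Because $(G,\dots,G)\in\Lambda$, we have $\psi(sY_1)=\prod_i(1+s\nu_i)$ with real $\nu_i$. The first term is therefore $-\sum\nu_i^2\le0$. Differentiating (7) once, with $H^2$ in place of $H$, gives $\ell(\tfrac12(H^2G+GH^2))=|h|^2/r$. Finally, (6) gives $\ell(HGH)\le|h|^2/\delta$. □

### B. Proof of Theorem 3.1

Apply (4) to the Gram matrix $G$ of $u_0,\dots,u_{n-1}$, and let $S$ be any of the parts. For $W\subset[0,n)$, put $c_k=\langle z,u_k\rangle1_W(k)$. Then
$$\|\Pi_{S\cap W}z\|^2=\sup_{\operatorname{supp}a\subset S\cap W}(2a^\top c-a^\top Ga)\le c_S^\top G_S^{-1}c_S .$$
By Proposition 5.2, conditions (i)–(iii) of Lemma 4.1 hold within $[0,n)$, with $p_k=1/r$ and with $C$ independent of $n$.

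Extend these partitions arbitrarily to $\mathbb Z_+$. Take a weak limit point of their laws on the compact space $\{1,\dots,r\}^{\mathbb Z_+}$. Each instance of (i)–(iii) involves only finitely many coordinates, so it holds in the limit. By Lemma 4.1, almost surely all $r$ parts are Wold sets of density $1/r$. □

### C. A bound in the Feichtinger conjecture

**Corollary 5.1.** *Let a sequence of unit vectors have a Gram matrix of norm β, and let $r$ satisfy (2). The sequence splits into $r$ subsequences whose Gram matrices are bounded below by $\delta(\beta,r)I$.*

*Proof.* By compactness it suffices to treat a finite Gram matrix $G$. For weights $w_{kj}>0$, put $T_j=\operatorname{diag}_k(\sqrt{w_{kj}})$. The polynomial
$$\sum_{(S_j)}\prod_j\Big(\det(G_{S_j}-xI)\prod_{k\in S_j}w_{kj}\Big)=D\big((T_j(G-xI)T_j)_j\big)$$
has only real roots, because $(T_j^2)_j\in\Lambda$. By continuity this remains true for nonnegative weights with $\sum_jw_{kj}>0$ for each $k$. When all weights equal one, its smallest root exceeds δ by Proposition 5.1.

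Now assign the indices to parts one at a time. At each step the current polynomial is a sum of $r$ polynomials with the same leading term, all of whose convex combinations are real-rooted. They have a common interlacing, so one of them has smallest root at least that of their sum [6]. Choose that one. The process ends with a partition for which all roots of $\prod_j\det(G_{S_j}-xI)$ exceed δ. □

For $\beta>4$, the threshold (2) is smaller than the one obtained from [8]. Its leading term is optimal, since $N$ copies of one unit vector have $\beta=N$ and require $N$ parts.

## VI. Conclusions

The agreement between the GFA and Wold decompositions does not depend on stationarity or on a finite number of factors. When $\beta<\infty$, it holds on every member of a suitable finite partition. The worst-case number of parts lies between β and $\beta+2\sqrt{\beta-1}+1$, and the density threshold for one part is $1/\beta$. We have not determined the second-order term in the number of parts. The construction is probabilistic, and no efficient algorithm is claimed.

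## Appendix

### A. Proof of Proposition 5.1

*Parameters.* Condition (2) implies $r\ge2$. We first find $\tau>0$ with
$$\frac r{\beta+\tau}>1-\frac1r+\frac1{1+\tau}.\tag{8}$$
If $r>\beta+\sqrt{\beta^2-\beta}$, then $r/\beta>2-1/r$, and any small τ works.

Otherwise $\beta>4$ and $r>s^2$, where $\tau=\sqrt{\beta-1}$ and $s=1+\tau$. Since $\beta+\tau=s^2-s+1$, inequality (8) reads
$$r+\frac{s^2-s+1}{r}>s^2+\frac1s .$$
The left side is increasing for $r\ge s^2$. At $r=s^2$ it exceeds the right side by $(1-1/s)^2$. So (8) holds in this case too.

Define
$$\varphi=\frac{\beta+\tau-1}{\tau(\beta+\tau)},\qquad t=\frac{(r-1)^2}{r\big(r\varphi-\frac1{1+\tau}\big)},\qquad \delta=t-\tau .$$
The denominator of $t$ is positive because $\varphi\ge1/(1+\tau)$. Inequality (8) is equivalent to $\delta>0$.

*The induction.* Put
$$p_0(z)=\det(G-\delta I+Z)^r,\qquad p_k=\partial_k^{r-1}p_{k-1}.$$
These polynomials are nonzero and stable. Let $z^{(k)}$ have its first $k$ coordinates equal to $0$ and the rest equal to $t$. We prove by induction on $k$, simultaneously for all admissible $G$ of size $n\ge k$, that

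- (A) $p_k>0$ on $z^{(k)}+[0,\infty)^n$;
- (B) $(\partial_lp_k/p_k)(z^{(k)})\le r\varphi$ for $l>k$.

By (3), statement (A) for $k=n$ proves the proposition.

For $k=0$, (A) follows from $G+\tau I\succ0$. The inequality
$$\frac1{x+\tau}\le\frac{\beta+\tau-x}{\tau(\beta+\tau)}\qquad(0\le x\le\beta)$$
and $G_{ll}=1$ give $r((G+\tau I)^{-1})_{ll}\le r\varphi$. This is (B).

For the step to $k$, write $w=z_k$, denote the other variables by $z'$, and expand
$$p:=p_{k-1}=c_0(z')w^r+c_1(z')w^{r-1}+\cdots .$$
Let ζ be $z^{(k-1)}$ with its $k$th coordinate deleted. The coefficient $c_0$ is the polynomial $p_{k-1}$ of the matrix $G$ with row and column $k$ deleted. By the induction hypothesis, $c_0>0$ on $O=\zeta+[0,\infty)^{n-1}$. So for $z'\in O$, the polynomial $p(z',\cdot)$ has $r$ real roots $\rho_1,\dots,\rho_r$.

*Partial fractions.* Stability gives $\operatorname{Im}(\partial_lp/p)\le0$ when all variables lie in the upper half-plane. By continuity this persists for $z'\in O$ and $\operatorname{Im}w>0$. For $l\neq k$, the function $\partial_lp/p$ is real rational in $w$ and bounded at infinity. Hence
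$$\frac{\partial_lp}{p}=b_l+\sum_{i=1}^r\frac{m_{li}}{w-\rho_i},\qquad m_{li}\ge0.\tag{9}$$
Comparing expansions at infinity gives
$$b_l=\frac{\partial_lc_0}{c_0},\qquad\sum_im_{li}=\partial_l\Big(\frac{c_1}{c_0}\Big).\tag{10}$$

*A bound on each root.* We claim that at $z'=\zeta$,
$$\rho_i\ge-(1-\delta)\qquad\text{for all }i.\tag{11}$$
Move along $z'=\zeta+\sigma\mathbf 1$ with $\sigma\ge0$. The ordered roots are continuous in σ. Outside a discrete set they are analytic, with locally constant multiplicities. There, the residue of $\sum_{l\ne k}\partial_lp/p$ at a root $\rho(\sigma)$ equals $-\rho'(\sigma)$ times its multiplicity. By (9), every root is nonincreasing in σ.

The unique monomial of highest total degree in $z'$ is $\prod_{l<k}z_l\prod_{l>k}z_l^r$. Its coefficient in $p$ is a positive multiple of $(w+G_{kk}-\delta)^r$. So all the roots tend to $-(1-\delta)$ as $\sigma\to\infty$, which proves (11).

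*Completion of the step.* At $z'=\zeta$, put $x_i=t-\rho_i$, with $x_r$ the largest. The induction hypothesis and (11) give
$$0<x_i\le1+\tau,\qquad\sum_{i=1}^r\frac1{x_i}\le r\varphi .$$
By the Cauchy–Schwarz inequality,
$$\sum_{i<r}x_i\ge\frac{(r-1)^2}{r\varphi-\frac1{1+\tau}}=rt .$$
Therefore
$$\frac{c_1}{c_0}(\zeta)=-\sum_i\rho_i=\sum_ix_i-rt\ \ge\ x_r>0.\tag{12}$$

Now $p_k=(r-1)!\,c_0\,(rw+c_1/c_0)$. By (10), $c_1/c_0$ is nondecreasing in each variable on $O$. Thus (12) gives (A). For $l>k$, equations (9), (10) and (12) give
$$\frac{\partial_lp_k}{p_k}(z^{(k)})=b_l+\frac{\sum_im_{li}}{(c_1/c_0)(\zeta)}\le b_l+\sum_i\frac{m_{li}}{x_i}=\frac{\partial_lp}{p}(z^{(k-1)})\le r\varphi .$$
This is (B). □

### B. Proof of Theorem 3.2

(a) Fix $\lambda>0$ and let $K=R(\lambda I+R)^{-1}$. Since $0\preceq K\preceq I$, there is a determinantal random set $S$ with $\mathsf P(A\subset S)=\det K_A$ for every finite $A$ [11]. We check the conditions of Lemma 4.1.

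From $K\succeq R/(\lambda+\beta)$ we get $p_k\ge1/(\lambda+\beta)$, which is (i). The matrix $[K_{kl}^2]$ is positive semidefinite, so
$$\operatorname{Var}\sum_{k\in S}h_k=\sum_kK_{kk}h_k^2-\sum_{k,l}K_{kl}^2h_kh_l\le|h|^2 .$$
This is (ii).

For (iii), let $W$ be finite and put $L=(I-K_W)^{-1}-I$. Inclusion–exclusion gives
$$\mathsf P(S\cap W=A)=\frac{\det L_A}{\det(I+L)}.$$
Since $I-K=(I+R/\lambda)^{-1}$, the Schur complement formula yields $0\preceq L\preceq R_W/\lambda$. Put $c_k=\langle z,u_k\rangle$ for $k\in W$. When $\det L_A>0$,
$$\|\Pi_Az\|^2=c_A^\top R_A^{-1}c_A\le\lambda^{-1}c_A^\top L_A^{-1}c_A .$$
Summing over $A$ as in [12],
$$\lambda\,\mathsf E\|\Pi_{S\cap W}z\|^2\le\frac{\sum_{A\subset W}\big(\det(L+cc^\top)_A-\det L_A\big)}{\det(I+L)}=c^\top(I+L)^{-1}c\le|c|^2 .$$
So $S$ is almost surely a Wold set of lower density at least $1/(\lambda+\beta)$. Taking λ small proves (a).

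(b) Let $y(k)=x+\tilde y(k)$, where $\|x\|=1$ and $\tilde y$ is stationary, orthogonal to $x$, with spectral density $\beta1_{[-\pi/\beta,\pi/\beta]}$. This is a one-factor GFA representation. The sequence $\tilde y$ has unit variance and $\|R\|=\beta$.

Let $S$ have upper density greater than $1/\beta$. Suppose $g\in L^2[-\pi/\beta,\pi/\beta]$ is orthogonal to $e^{ik\theta}$ for all $k\in S\cap[n,\infty)$. Its Fourier transform is entire of exponential type at most $\pi/\beta$, is bounded on the real line, and vanishes on $S\cap[n,\infty)$. By the Cartwright–Levinson theorem [14], a nonzero function of that type, bounded on the line, has at most $(1/\beta+o(1))N$ zeros in $[0,N]$. Hence $g=0$, and every tail of $\tilde y_S$ spans the infinite-dimensional space $H(\tilde y)$.

Averaging over $S$ shows that $x\in H_\infty(y_S)$. Therefore $H_\infty(y_S)=H(y)\neq\mathcal F(y)$. Finally, if $r<\beta$ sets cover $\mathbb Z_+$, one of them has upper density at least $1/r>1/\beta$, and so is not a Wold set. □

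## References

[1] G. Bottegal and G. Picci, "Modeling complex systems by Generalized Factor Analysis," arXiv:1301.2498.

[2] G. Chamberlain and M. Rothschild, "Arbitrage, factor structure, and mean-variance analysis on large asset markets," *Econometrica* 51, 1983.

[3] M. Forni and M. Lippi, "The generalized dynamic factor model: representation theory," *Econometric Theory* 17, 2001.

[4] H. Cramér, "On some classes of nonstationary stochastic processes," *Proc. Fourth Berkeley Symposium*, vol. 2, 1961.

[5] D. R. Yafaev, "On semibounded Toeplitz operators," arXiv:1603.06229.

[6] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.* 182, 2015.

[7] M. Bownik, P. G. Casazza, A. W. Marcus and D. Speegle, "Improved bounds in Weaver and Feichtinger conjectures," *J. Reine Angew. Math.* 749, 2019.

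[8] J. Leake and M. Ravichandran, "Mixed determinants and the Kadison–Singer problem," *Math. Ann.* 377, 2020.

[9] J. Borcea and P. Brändén, "Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products," *Duke Math. J.* 143, 2008.

[10] L. Gårding, "An inequality for hyperbolic polynomials," *J. Math. Mech.* 8, 1959.

[11] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS* 98, 2003.

[12] M. Mutný, M. Dereziński and A. Krause, "Convergence analysis of block coordinate algorithms with determinantal sampling," arXiv:1910.11561.

[13] M. Bownik and J. T. van Velthoven, "Riesz sequences near the critical density," arXiv:2609.21589.

[14] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[15] K. Hoffman, *Banach Spaces of Analytic Functions*, Prentice-Hall, 1962.
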